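# Approximate Factorization of NIN-AND Tree Models With a Single Auxiliary Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative factorization of a non-impeding noisy-AND (NIN-AND) tree model has one auxiliary variable per gate, and its size grows with the number of causes. We ask whether this growth is necessary when a small error is tolerated. Suppose the causes are independent, their priors are at least $a$, and their single-causal probabilities lie in $[\delta,1-\delta]$. We show that every binary model, of any size and shape, then has a factorization with a single $k$-state auxiliary variable, linked to at most $k$ causes, whose mean squared error is at most $k^{-\gamma}$. Here $\gamma=\Theta(\delta/\ln(1/a))$. This exponent is optimal up to a constant factor, and asymptotically exact as $a,\delta\to0$. None of the three assumptions can be dropped.

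## 1 Introduction

NIN-AND tree (NAT) models (Xiang and Jia, 2007) specify a conditional probability table (CPT) of a Bayesian network (BN) by one parameter per cause, and allow causes to reinforce or undermine each other. Xiang (2012) gave them an exact multiplicative factorization (MF). A single gate is factorized through one ternary auxiliary variable, and a tree through a tree of such variables. When two effects share their causes, the two trees form loops, and the treewidth can be linear in the number $n$ of causes.

Can a whole tree be factorized approximately in the way a single gate is, through one auxiliary variable whose size does not depend on $n$? We show that it can, if the causes are independent, not rare, and uncertain. The result has the following properties:

(a) The number of states needed for mean squared error $\varepsilon$ is polynomial in $1/\varepsilon$, whatever the size and depth of the tree.

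(b) Only polynomially many causes are linked to the auxiliary variable. The others are nearly irrelevant, even collectively.

(c) The degree of the polynomial is determined up to a constant factor, and up to $1+o(1)$ as $a,\delta\to0$.

(d) The factorization is computed deterministically from the tree.

Single-variable factorizations are known for noisy-MAX (Díez and Galán, 2003) and other symmetric interactions (Savicky and Vomlel, 2007). Vomlel and Tichavský (2014) observed experimentally that many real CPTs are close to such factorizations with few states. Later exact representations of NAT models, e.g., (Xiang and Jin, 2017), grow with $n$.

Our proofs use Fourier analysis of Boolean functions (O'Donnell, 2014), where the nearest objects are read-once formulas. Sparse Fourier approximations are known for read-once and small-read DNFs (Klivans et al., 2010; Lecomte and Tan, 2021). For read-once formulas of any depth, they follow from the entropy-influence theorem of O'Donnell and Tan (2013). These bounds grow with the size or the total influence of the formula. Boppana (1989) bounded first-order influences in read-once formulas, and Benjamini et al. (1999) showed that small influences imply noise sensitivity. Together, these two results suggest (b) for noisy formulas, but they do not give (a). Moreover, a NAT is not simply a noisy formula: a false cause is neutral at either type of gate, and this neutrality is free of noise. To our knowledge, (a) is new even for noisy read-once formulas.

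Sec. 2 reviews NAT models, and Sec. 3 defines the factorization. Secs. 4 and 5 prove two inequalities on NAT CPTs, from which Sec. 6 derives the error bound. Its tightness is shown in Sec. 7. Sec. 8 gives consequences for inference and modeling.

## 2 NIN-AND Tree Causal Models

An effect $e$ has causes $C=\{c_1,\dots,c_n\}$, all with values in $\{0,1\}$. Cause $c_i$ has single-causal probability $p_i$. A NAT combines the causes, each used once, through direct (undermining) and dual (reinforcing) gates. We split every gate into two-input gates of the same type, which leaves the CPT unchanged.

Each subtree defines three functions of its causes, $z,s,f\ge0$, with $z+s+f=1$. The function $z$ indicates that all its causes are false. Otherwise, $s$ and $f$ are its probabilities of causal success and failure. Put $u=z+s=1-f$ and $v=z+f=1-s$. Marking the two inputs of a gate by primes, we have

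$$
\begin{array}{lll}
\text{cause } c_i: & z=1-c_i, & s=p_ic_i;\\
\text{direct gate:} & z=z'z'', & u=u'u'';\\
\text{dual gate:} & z=z'z'', & v=v'v''.
\end{array}\tag{1}
$$

The CPT is $F(C)=P(e^1|C)$, the function $s$ of the whole tree. The three states of an auxiliary variable in (Xiang, 2012) carry the functions $u$ (or $v$), $1$ and $z$.

Exchanging $s$ with $f$ exchanges the two gate types. At a direct gate, $v-v'v''=f's''+s'f''\ge0$. A false cause can be deleted from the tree.

Throughout, causes are independent unless stated otherwise. Their priors are $\pi_i=P(c_i=1)>0$, and $E$ denotes expectation under the priors. A cause with $\pi_i=1$ is a *leak*, and is treated as a constant. Any other cause is *ordinary*.

**Definition 1** *Let $0<a,\delta\le1/2$. A NAT model is $(a,\delta)$-**regular** iff its causes are independent, and every ordinary cause has $\pi_i\ge a$ and $\delta\le p_i\le1-\delta$. Leaks are unrestricted.*

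## 3 Star Factorization

Def. 2 gives a whole tree the form that the MF has for a single gate.

**Definition 2** *A $k$-state **star factorization** over $K\subseteq C$ consists of an auxiliary variable $h$ with at most $k$ states, and real potentials $\psi(e,h)$ and $\psi_i(h,c_i)$ for $c_i\in K$. Its marginalized product is*

$$g(e,C)=\sum_h\psi(e,h)\prod_{c_i\in K}\psi_i(h,c_i).$$

*Its **error** is $E[(F-g(e^1,C))^2]$.*

We obtain such factorizations from the Fourier expansion. For ordinary causes, put $\sigma_i^2=\pi_i(1-\pi_i)$. For a set $S$ of their indices, put $\chi_S=\prod_{i\in S}(c_i-\pi_i)/\sigma_i$. These functions are an orthonormal basis, and we write $\hat g(S)=E[g\chi_S]$. Let $\partial_ig=g|_{c_i=1}-g|_{c_i=0}$, and let $\partial_S$ be the composition of $\partial_i$ over $i\in S$. Then

$$\hat g(S)=E[\partial_Sg]\prod_{i\in S}\sigma_i.\tag{2}$$

Given a family $\mathcal S$ of nonempty sets, let $h$ range over $\mathcal S\cup\{\emptyset\}$, and assign the potentials in Table 1.

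Table 1: Potentials of the star factorization defined by $\mathcal S$

| Potential | Value |
|---|---|
| $\psi_i(h,c_i)$ | $c_i-\pi_i$ if $i\in h$, and $1$ otherwise |
| $\psi(e^1,h)$ | $E[\partial_hF]$ |
| $\psi(e^0,h)$ | $1-EF$ if $h=\emptyset$, and $-E[\partial_hF]$ otherwise |

Only causes that occur in a member of $\mathcal S$ need to be linked. We have $g(e^0,C)+g(e^1,C)=1$, although the two values may leave $[0,1]$. By Parseval's identity, the error is the sum of $\hat F(S)^2$ over nonempty $S\notin\mathcal S$.

It remains to show that a few coefficients carry most of the weight. For $g$ with values in $[0,1]$, we write $V(g)=Eg\,(1-Eg)\le1/4$.

## 4 Decay of High-Order Interactions

Theorem 1 shows that uncertain causes make the weight of large sets decay exponentially.

**Theorem 1** *For any NAT model with independent causes, put $\eta_i=p_i(1-p_i)/(1-\pi_i)$ for each ordinary cause. Then*

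$$\sum_{S\ne\emptyset}\hat F(S)^2\prod_{i\in S}(1+\eta_i)\le V(F).$$

Proof: Define the inner product

$$\langle g,g'\rangle=\sum_S\hat g(S)\hat g'(S)\prod_{i\in S}(1+\eta_i).$$

It satisfies $\langle g,1\rangle=Eg$, and it is multiplicative over disjoint sets of causes. We must show $\langle F,F\rangle\le EF$. We prove by induction that every subtree satisfies

$$\langle z,s\rangle\le0,\qquad\langle z,f\rangle\le0;\tag{3}$$

$$\langle z,z\rangle\le Eu,\qquad\langle z,z\rangle\le Ev;\tag{4}$$

$$\langle s,f\rangle+\langle z,s\rangle+\langle z,f\rangle\ge0.\tag{5}$$

For a leak, $z=0$ and all three are immediate. For an ordinary cause, put $b_i=p_i(1-p_i)$. Direct calculation gives

$$\langle c_i,c_i\rangle=\pi_i(1+b_i),\qquad\langle c_i,1-c_i\rangle=-\pi_ib_i,\qquad\langle z,z\rangle=1-\pi_i+\pi_ib_i.$$

The second identity gives Eqn. (3). The third gives Eqn. (4), since $b_i\le\min(p_i,1-p_i)$. The left side of Eqn. (5) equals $\pi_ib_i^2$.

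The conditions are symmetric in $s$ and $f$, so it suffices to consider a direct gate. Put $Z=\langle z,z\rangle$, $W=\langle z,u\rangle$ and $\Delta=Z-W$. Since $W=Z+\langle z,s\rangle=Ez-\langle z,f\rangle$, Eqn. (3) is equivalent to

$$Ez\le W\le Z.$$

Since $\langle u,u\rangle=Eu-\langle s,f\rangle-\langle z,f\rangle$ and $\Delta=-\langle z,s\rangle$, Eqn. (5) is equivalent to

$$\langle u,u\rangle\le Eu-\Delta.$$

By Eqn. (1), each of $Ez$, $W$, $Z$, $Eu$ and $\langle u,u\rangle$ is the product of its values at the two inputs. These values are nonnegative. Hence Eqn. (3) and the first half of Eqn. (4) hold. The second half follows from $v\ge v'v''$. Finally, using $\Delta',\Delta''\ge0$ and Eqn. (4) at the inputs,

$$
\begin{aligned}
\langle u,u\rangle&\le(Eu'-\Delta')(Eu''-\Delta'')\\
&\le Eu-(\Delta'Z''+\Delta''Z'-\Delta'\Delta'')=Eu-\Delta.
\end{aligned}
$$

This completes the induction. For the whole tree, Eqns. (5) and (3) give

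$$\langle s,s\rangle=Es-\langle s,f\rangle-\langle z,s\rangle\le Es+\langle z,f\rangle\le Es.\qquad\square$$

## 5 Summability of Interactions

Theorem 1 alone permits the weight to be spread over very many small sets. We now show that the tree structure prevents this. Single-causal probabilities are arbitrary in this section.

First, suppose every ordinary cause has prior $1/2$. Put $q=7/4$, $\tau=2^{-14}$, and

$$A(g)=\sum_{S\ne\emptyset}\tau^{|S|}|\hat g(S)|^q,\qquad\|g\|=A(g)^{1/q}.$$

Then $\|\cdot\|$ is a seminorm. Both $A$ and $V$ are unchanged when $g$ is replaced by $1-g$. Lemma 1 shows that a bound on $A/V$ survives multiplication without loss. Induction on a quantity that depends on the mean follows the pattern of (Boppana, 1989) and (O'Donnell and Tan, 2013).

**Lemma 1** *Let $g,g'$ take values in $[0,1]$ and depend on disjoint sets of causes. Let $0\le\kappa\le1/2$. If $A(g)\le\kappa V(g)$ and $A(g')\le\kappa V(g')$, then $A(gg')\le\kappa V(gg')$.*

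Proof: Put $x=Eg$ and $y=Eg'$. Fourier coefficients of a product over disjoint causes multiply, so

$$
\begin{aligned}
A(gg')&=y^qA(g)+x^qA(g')+A(g)A(g')\\
&\le\kappa xy\left[y^{3/4}(1-x)+x^{3/4}(1-y)+\kappa(1-x)(1-y)\right].
\end{aligned}
$$

By concavity, $t^{3/4}\le1-\frac34(1-t)$. The bracket is therefore at most

$$(1-x)+(1-y)-(3/2-\kappa)(1-x)(1-y)\le1-xy.\qquad\square$$

At a direct gate, Lemma 1 controls $f$. A dual gate downstream needs control of $s=1-f-z$ as well. Prop. 1 shows that the losses due to $z$ are summable along the tree.

**Proposition 1** *If every ordinary cause has prior $1/2$, then $A(F)\le V(F)/2$.*

Proof: Let $g$ take values in $[0,1]$ and depend on $w$ ordinary causes. Put $\mu(g)=\min(Eg,1-Eg)$, so that $\mu(g)\le2V(g)$. Since $\chi_S=\pm1$, we have $|\hat g(S)|\le\mu(g)$ for $S\neq\emptyset$. Hence

$$A(g)\le\mu(g)^q\big((1+\tau)^w-1\big)\le2V(g)\,\mu(g)^{3/4}\,\tau w\,2^{w/8}.$$

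If $\mu(g)\le2^{13-w/2}$, the right side is at most $2^{-13/4}\,w2^{-w/4}\,V(g)$. As $w2^{-w/4}<2.13$, this is at most $V(g)/4$. Thus

$$\mu(g)\le2^{13-w/2}\quad\Longrightarrow\quad\|g\|\le\tfrac12V(g)^{1/q}.\tag{6}$$

Define $B_w=\frac12+\sum_{j=1}^w2^{-5-j/4}$. Then $B_w<2/3$ and $B_w^q<1/2$. We prove by induction that a subtree with $w$ causes satisfies

$$\|s\|\le B_wV(s)^{1/q},\qquad\|f\|\le B_wV(f)^{1/q}.$$

For a leak, $s$ and $f$ are constant. For an ordinary cause, Eqn. (6) applies. By symmetry, it remains to consider a direct gate.

Lemma 1, applied to $1-f=(1-f')(1-f'')$ with $\kappa=B_{w-1}^q$, gives

$$\|f\|\le B_{w-1}V(f)^{1/q}.$$

If the subtree contains a leak, then $s=1-f$ and we are done. Otherwise all $w$ causes are ordinary, and $Ez=2^{-w}$. If $\mu(s)\le2^{13-w/2}$, we are done by Eqn. (6).

In the remaining case, $V(s)\ge2^{12-w/2}$. So $Ez\le\xi V(s)$, where $\xi=2^{-12-w/2}$. It follows that

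$$A(z)\le2^{-qw}(1+\tau)^w\le2^{-w}\le\xi V(s),$$

$$V(f)=V(s+z)\le V(s)+Ez\le(1+\xi)V(s).$$

We have $(1+\xi)^{1/q}\le1+\xi^{1/q}$ and $\xi^{1/q}\le\sqrt\xi$. Therefore

$$\|s\|\le\|f\|+\|z\|\le\big(B_{w-1}+2\sqrt\xi\,\big)V(s)^{1/q}=B_wV(s)^{1/q}.\qquad\square$$

Theorem 2 extends the bound to all priors by a random restriction.

**Theorem 2** *For any NAT model with independent causes,*

$$\sum_{S\ne\emptyset}|\hat F(S)|^{7/4}\prod_{i\in S}\big(2^{-15}\sigma_i^{1/4}\big)\le V(F).$$

Proof: Treat the ordinary causes independently, as follows. Fix $c_i$ to true with probability $\pi_i^2$, and to false with probability $(1-\pi_i)^2$. With the remaining probability $2\sigma_i^2$, leave it *free* with prior $1/2$. Overall, $c_i$ is still true with probability $\pi_i$.

Let $F_R$ be the resulting function of the free causes. Causes fixed to true become leaks, and causes fixed to false are deleted. Hence $F_R$ is zero or a NAT CPT, and Prop. 1 applies to it. By concavity of $x(1-x)$, the mean of $A(F_R)$ over the restriction is at most $V(F)/2$.

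Given that all causes in $S$ are free, the other causes keep their original distribution. By Eqn. (2), the conditional mean of $\hat F_R(S)$ is

$$2^{-|S|}E[\partial_SF]=\hat F(S)\prod_{i\in S}(2\sigma_i)^{-1}.$$

Jensen's inequality now gives

$$\sum_{S\ne\emptyset}|\hat F(S)|^q\prod_{i\in S}\tau\cdot2\sigma_i^2\cdot(2\sigma_i)^{-q}\le V(F)/2.$$

Each factor in the product equals $2^{-59/4}\sigma_i^{1/4}\ge2^{-15}\sigma_i^{1/4}$. $\square$

## 6 Accuracy of Star Factorization

From here on, put

$$b=\delta(1-\delta),\qquad\ell=\ln(1+b),\qquad\gamma=\frac{\ell}{\ln(1/a)+85}.$$

Prop. 2 combines Theorems 1 and 2 so that their weights cancel.

**Proposition 2** *Every $(a,\delta)$-regular NAT model satisfies $\sum_{S\ne\emptyset}|\hat F(S)|^{2-2\gamma}\le V(F)$.*

Proof: Put $\theta=8\gamma$, so that $2(1-\theta)+\frac74\theta=2-2\gamma$. Apply Hölder's inequality to Theorems 1 and 2, with weights $1-\theta$ and $\theta$. It then suffices to show, for each ordinary cause, that

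$$(1+\eta_i)^{1-\theta}\big(2^{-15}\sigma_i^{1/4}\big)^\theta\ge1.\tag{7}$$

Put $y=1-\pi_i$. By the weighted inequality of arithmetic and geometric means,

$$1+\eta_i\ge1+b/y\ge(1+b)\,y^{-b/(1+b)}.$$

Also, $\sigma_i^{\theta/4}=(\pi_iy)^\gamma\ge a^\gamma y^\gamma$. Since $\gamma\le b/85$ and $b\le1/4$, we have $(1-\theta)b/(1+b)\ge\gamma$. So the powers of $y$ contribute a factor of at least $1$. The logarithm of the left side of Eqn. (7) is therefore at least

$$\ell-\gamma\big(8\ell+120\ln2+\ln(1/a)\big).$$

This is nonnegative, because $8\ln(5/4)+120\ln2<85$. $\square$

Theorem 3 is the main result.

**Theorem 3** *For every $(a,\delta)$-regular NAT model and every integer $k\ge1$, there is a set $K$ of at most $k$ causes such that the following hold:*

1. *Some $k$-state star factorization over $K$ has error at most $k^{-\gamma}$.*
2. *The CPT $F_K=P(e^1|K)$ satisfies $E[(F-F_K)^2]\le k^{-\gamma}$.*
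3. *The set $K$ and the factorization can be computed deterministically in $O(n^2k)$ arithmetic operations.*

Proof: Use Table 1 with

$$\mathcal S=\{S\ne\emptyset:\hat F(S)^2>1/(bk)\},$$

and let $K$ contain the causes that occur in its members. Since $\prod_{i\in S}(1+\eta_i)\ge(1+b)^{|S|}\ge b|S|$, Theorem 1 gives

$$\sum_{S\in\mathcal S}|S|\le k\sum_{S\neq\emptyset}b|S|\hat F(S)^2\le k/4.$$

Hence $|K|\le k$ and $|\mathcal S|+1\le k$.

Every omitted set has $\hat F(S)^2\le(bk)^{-\gamma}|\hat F(S)|^{2-2\gamma}$. By Prop. 2, the error is at most $(bk)^{-\gamma}/4$. Since $b^{-\gamma}\le\exp(b\ln(1/b)/85)<2$, statement 1 follows. Statement 2 holds because $F_K=E[F|K]$ is the function of $K$ closest to $F$ in mean square.

For statement 3, we use the prefix search of Kushilevitz and Mansour (1993), with exact weights. Number the ordinary causes first. For $T\subseteq\{1,\dots,j\}$, let $w_j(T)$ be the sum of $\hat F(S)^2$ over $S$ with $S\cap\{1,\dots,j\}=T$. This is the value at $(F,F)$ of a bilinear form that is multiplicative over causes.

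At a gate, each of $z,s,f$ is a fixed linear combination of the nine products of $z',s',f'$ with $z'',s'',f''$. So the $3\times3$ matrix of the form on $z,s,f$ is propagated through each gate in constant time, and $w_j(T)$ costs $O(n)$ operations. The same recursion on vectors yields $E[\partial_SF]$ in $O(n)$ operations.

For each $j$, the weights $w_j(T)$ sum to at most $1$, so fewer than $bk$ of them exceed $1/(bk)$. Every prefix of a member of $\mathcal S$ is among these. Extending only such prefixes, one cause at a time, finds $\mathcal S$ with $O(nk)$ evaluations. $\square$

## 7 Tightness of the Bound

Theorem 4 bounds both the number of states and the number of causes from below. Its construction is a noisy form of the tribes function (see O'Donnell, 2014). Put

$$\gamma^*=\frac{\ln\frac1{1-\delta}}{\ln\frac1a+\ln\frac1{1-\delta}}.$$

**Theorem 4** *For all $0<a,\delta\le1/2$ and every integer $k\ge1$, there is an $(a,\delta)$-regular NAT model without leaks such that the following have mean squared error at least $k^{-\gamma^*}/4000$:*

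1. *every $k$-state star factorization, even over all causes;*
2. *every function of at most $k$ causes.*

Proof: Put $p=1-\delta$. Let $w\ge1$ be the least integer such that $x=(pa)^w$ satisfies $x^{-2}\ge4k$. Put $N=\lfloor1/(2x^2)\rfloor$. Then $N\ge2k$ and $1/3\le Nx^2\le1/2$. Since $p=(pa)^{\gamma^*}$, $p\ge1/2$ and $\gamma^*\le1/2$, minimality of $w$ gives

$$p^{2w}\ge p^2(4k)^{-\gamma^*}\ge k^{-\gamma^*}/8.\tag{8}$$

We first allow leaks. Take $2wN$ causes with prior $a$ and single-causal probability $p$. Combine each cause $c$, at a dual gate, with its own leak of single-causal probability $0$. This gives $z=0$ and $s=pc$. Feed these subtrees, in groups of $2w$, into $N$ direct gates, and feed those into one dual gate. Then

$$F=1-\prod_{j=1}^N(1-X_jY_j),$$

where each $X_j$ and each $Y_j$ is a product of $w$ factors $pc$, all over distinct causes. They have mean $x$ and variance $\nu=p^wx(1-a^w)\ge p^wx/2$.

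Put $\varphi_j=(X_j-x)/\sqrt\nu$ and $\varphi'_j=(Y_j-x)/\sqrt\nu$. For a function $g$, let $M(g)$ be the $N\times N$ matrix with entries $E[g\varphi_j\varphi'_l]$. The products $\varphi_j\varphi'_l$ are orthonormal. By Bessel's inequality, $E[(F-g)^2]$ is at least the squared Frobenius norm of $M(F)-M(g)$.

By independence, $M(F)$ has diagonal entries $\nu(1-x^2)^{N-1}$ and off-diagonal entries $-\nu x^2(1-x^2)^{N-2}$. That is,

$$M(F)=\nu(1-x^2)^{N-2}(I-x^2J),$$

where $J$ is the all-ones matrix. As $Nx^2\le1/2$, all singular values of $M(F)$ are at least $\nu/4\ge p^wx/8$.

If $g$ is a product of functions of single causes, then $M(g)$ has rank at most $1$. So a $k$-state star factorization gives rank at most $k$. If $g$ depends on at most $k$ causes, then $M(g)$ has at most $k$ nonzero rows, since row $j$ vanishes unless $g$ depends on a cause of $X_j$. In both cases, the Eckart–Young theorem and Eqn. (8) give

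$$E[(F-g)^2]\ge(N-k)\frac{p^{2w}x^2}{64}\ge\frac{p^{2w}}{384}\ge\frac{k^{-\gamma^*}}{3072}.$$

Finally, replace each leak by a direct gate over $L$ new causes, with priors and single-causal probabilities $1/2$. Such a gate has $E[1-f]=(3/4)^L$. Hence the new CPT tends to $F$ in mean square as $L\to\infty$. The rank bounds remain valid when $g$ also depends on the new causes. A sufficiently large $L$ gives the theorem. $\square$

Both $\gamma$ and $\gamma^*$ are $\Theta(\delta/\ln(1/a))$, uniformly in $a$ and $\delta$. Both are $(1+o(1))\,\delta/\ln(1/a)$ as $a,\delta\to0$. Hence, for small mean squared error $\varepsilon$, the worst-case number of states and the worst-case number of causes are both

$$\varepsilon^{-\Theta(\ln(1/a)/\delta)}.$$

The constant in the exponent tends to $1$ when $\varepsilon\to0$ and then $a,\delta\to0$.

Theorem 4 also shows that each assumption is needed. For fixed $k$, its lower bound tends to $1/4000$ if either $a$ or $\delta$ tends to $0$. As for independence, take $a=1/2$ and $\delta=2^{-L}$. A cause with $p=1-2^{-L}$ can be replaced by a dual gate over $L$ always equal causes, each with $p=1/2$. This replacement helps neither kind of approximation. So with dependent causes, no $k$ guarantees small error, even when all priors and single-causal probabilities are $1/2$.

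## 8 Consequences for Inference and Modeling

Corollary 1 transfers Theorem 3 from a family to a network. Its independence assumption holds in two-layer and singly-connected BNs.

**Corollary 1** *Suppose $r$ families of a BN are NAT models, each $(a,\delta)$-regular under the joint distribution of the BN. Replacing each of their CPTs by $F_K$ leaves each family at most $k$ parents, and changes the joint distribution by at most $rk^{-\gamma/2}$ in total variation.*

Proof: Sample both BNs in topological order, using the same uniform random number for each variable. The first disagreement can occur only at a replaced family. It requires that family's random number to fall between $F$ and $F_K$, both evaluated on the sample from the original BN. This has probability $E|F-F_K|\le k^{-\gamma/2}$. $\square$

For two-layer noisy-OR networks, Quickscore (Heckerman, 1989) runs in polynomial time when the number of observed effects is fixed. The exact MF of NAT models has no such property. Given a bipartite graph, take its edges as causes, and the vertices on each side as the first-level gates of one NAT. The MF of these two NATs contains a subdivision of the graph. For a bounded-degree expander, its treewidth is linear in $n$. Corollary 2 restores an approximate form of the property.

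**Corollary 2** *Fix $m$, $a$ and $\delta$. Consider a two-layer BN with $n$ causes and an observation $obs$ on $m$ effects, each an $(a,\delta)$-regular NAT model. Then $P(obs)$ and all $P(c_i=1,obs)$ can be computed deterministically, with additive error $\varepsilon$, in $n^2(1/\varepsilon)^{O(1)}$ arithmetic operations. The junction tree used has clusters of state space size $(1/\varepsilon)^{O(1)}$, independent of $n$.*

Proof: Let $F_j$ be the probability of the $j$th observed value given $C$. Let $G_j$ be its approximation from Theorem 3, with parameter $k_j$.

By Theorem 1, each retained set has $(1+b)^{|S|}\le k_j$. Its term has absolute value at most $2^{|S|}\le k_j^{1/\ell}$. Hence $|G_j|\le M_j=k_j^{1+1/\ell}$ everywhere.

Choose $k_1,\dots,k_m$ in turn, each least such that $k_j^{-\gamma/2}\le\varepsilon/(mM_1\cdots M_{j-1})$. All are polynomial in $1/\varepsilon$. Replacing one factor at a time,

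$$E\Big|\prod_jF_j-\prod_jG_j\Big|\le\sum_jM_1\cdots M_{j-1}\,E|F_j-G_j|\le\varepsilon.$$

Thus $E\prod_jG_j$ and $E[c_i\prod_jG_j]$ are the required approximations. They are obtained by propagation in the junction tree with clusters $\{h_1,\dots,h_m,c_i\}$, one per linked cause. $\square$

Lastly, Prop. 1 limits what NAT models can express. Corollary 3 needs no assumption on single-causal probabilities. It applies to threshold CPTs, and to logistic CPTs with equal positive weights.

**Corollary 3** *Let $n$ independent causes have prior $1/2$. Let $G$, with values in $[0,1]$, be a nondecreasing function of the number of true causes. Then every NAT CPT $F$ over these causes, with any leaks, satisfies*

$$E[(F-G)^2]\ge\operatorname{Var}G-O(n^{-1/14}).$$

*That is, no NAT model fits $G$ appreciably better than a constant does.*

Proof: It suffices to show $\sum_{S\ne\emptyset}|\hat F(S)\hat G(S)|=O(n^{-1/14})$.

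By Prop. 1, the coefficients of $F$ on sets of size $j$ have $\ell_{7/4}$ norm at most $2^{8j}$. By symmetry and Parseval's identity, those of $G$ have $\ell_{7/3}$ norm at most $\binom nj^{-1/14}\le(j/n)^{j/14}$. By Hölder's inequality, these sets contribute at most $t_j^j$, where $t_j=2^8(j/n)^{1/14}$. For $j\le d=2^{-126}n$, we have $t_j\le1/2$. So sizes up to $d$ contribute at most $\sum_jt_j2^{1-j}=O(n^{-1/14})$.

Since $0\le\partial_iG\le1$,

$$\sum_S|S|\hat G(S)^2=\tfrac14\sum_iE[(\partial_iG)^2]\le\tfrac12\sum_i\hat G(\{i\})\le\sqrt n.$$

By the Cauchy–Schwarz inequality, sizes above $d$ contribute at most $(\sqrt n/d)^{1/2}=O(n^{-1/4})$. $\square$

## 9 Conclusion

Over independent causes that are neither rare nor certain, a binary NAT model is close in mean square to a factorization with one auxiliary variable and few causes. The size of this factorization is polynomial in the inverse error and independent of the tree. We have determined the degree of the polynomial up to a constant factor, and asymptotically for small $a$ and $\delta$.

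The guarantee is an average under the prior, so it gives no relative accuracy for very improbable observations. The constant $85$ is not optimized. The bounds are structural, and we make no claim of a practical speed-up over the exact MF at moderate $n$. The exact exponent for fixed $a$ and $\delta$, and the multi-valued case, remain open.
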